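\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\hX}{\hat{\mathbb X}}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Finite Models for Lipschitz Mean-Field Teams:\\ Sharp Regret Bounds under Quantized and Sampled Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted mean-field teams with common noise, a compact state space in $\mathbb R^l$, finitely many actions, and dynamics and costs with Lipschitz constants $K_f$ and $K_c$. For discount factors with $2\beta K_f<1$, Bayraktar, B\"auerle and Kara bounded the regret of a finite model with bins of diameter $L$ by $4K_cL/((1-\beta)^2(1-2\beta K_f))$. For an infinite population observed through $n$ sampled agents, their bound has order $n^{-1/(l+2)}$ at the best bin size. We improve both results and remove the condition on $\beta$.

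A new finite model on the same states has regret at most
$R(L)=2K_c\sum_{t\ge0}\beta^t\min\{D,L\sum_{k\le t}(2K_f)^k\}$,
where $D$ is the diameter of the state space. When $2\beta K_f<1$, this gains a factor of at least $2/(1-\beta)$. Over all norms and dimensions, $R(L)$ is the exact minimax regret of quantized feedback for each finite number of agents. The model for $n$ agents also gives a symmetric policy for every population of size $n\le N\le\infty$, which samples $2n$ agents per stage. Its regret is at most $R(2L+Cr_n)$, where $r_n$ is the empirical Wasserstein rate, equal to $n^{-1/l}$ for $l\ge3$. For infinite populations, and in the worst case over models with arbitrary finite action sets, the resulting numbers of bins and samples have optimal order. For $l\ge3$, so does the number of broadcast bits.
\end{abstract}

\section{Introduction}

This paper determines how much a mean-field team loses when it is controlled through a finite model. We start with the control problem.

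There are $N$ agents with states in $\X\subset\mathbb R^l$ and actions in $\U$. For $\bx\in\X^N$ and $\bu\in\U^N$, write
\[
\mu_{\bx}=\frac1N\sum_{i=1}^N\delta_{x^i},\qquad
\mu_{(\bx,\bu)}=\frac1N\sum_{i=1}^N\delta_{(x^i,u^i)}.
\]
The measures $\mu_{\bx}$ form a subset $\cP_N(\X)$ of the set $\cP(\X)$ of probability measures, which carries the first order Wasserstein distance $W_1$. The states evolve by
\[
x^i_{t+1}=f(x^i_t,u^i_t,\mu_{\bx_t},w^i_t,w^0_t).
\]
The idiosyncratic noises $w_t^i$ and the common noises $w_t^0$ are two independent i.i.d.\ families. An admissible policy $\gamma$ may use all states up to time $t$, all earlier actions, and private or shared randomization independent of the noise. For $\beta\in(0,1)$, its cost is
\[
J^N_\beta(\bx_0,\gamma)=\sum_{t\ge0}\beta^tE_\gamma[\mathbf c(\bx_t,\bu_t)],\qquad
\mathbf c(\bx,\bu)=\frac1N\sum_{i=1}^Nc(x^i,u^i,\mu_{\bx}).
\]
Let $J_\beta^{N,*}$ be the infimum over admissible policies. The \emph{regret} of $\gamma$ is
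\[
\Reg^N(\gamma)=\sup_{\bx_0}\big\{J_\beta^N(\bx_0,\gamma)-J_\beta^{N,*}(\bx_0)\big\}.
\]

\subsection{Problem Motivation}

Bayraktar, B\"auerle and Kara \cite{BBK} divide $\X$ into $M$ bins of diameter at most $L_\X$ and solve a finite Markov decision process (MDP) whose states are histograms. Suppose that $f$ and $c$ have Lipschitz constants $K_f$ and $K_c$, and that $2\beta K_f<1$. Their Theorem 3 bounds the regret of the resulting policy by
\begin{equation}\label{old}
\frac{4K_c}{(1-\beta)^2(1-2\beta K_f)}\,L_\X .
\end{equation}
Under the same condition, their Theorem 5 treats an infinite population that is observed through $n$ sampled agents. The bound is $C(L_\X+M_n)$, where $M_n$ is the worst expected $\ell_1$ error of the sampled histogram. For $2\le M\le n$, this error has order $\sqrt{M/n}$. On a cube, the best choice of $M$ therefore gives $n^{-1/(l+2)}$.

Three questions remain. What happens when $2\beta K_f\ge1$? Is the factor $(1-\beta)^{-2}$ caused by the missing information, or by the choice of finite model? Can the sampling error be measured in $W_1$, where it is much smaller than in $\ell_1$? The obstacle in the last question is that an optimal rule may assign unrelated actions to neighboring bins. Applied to a population that is close to the sample only in $W_1$, such a rule can produce a very different distribution of actions.

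\subsection{Literature Review and Contributions}

The measure valued formulation of discrete time mean-field control is developed in \cite{Bau,CLT,MP1}. Motte and Pham \cite{MP2} compare the $N$-agent and limit problems for every discount factor, and the H\"older exponent in \eqref{regimes} below already occurs in their work. Their near optimal policies use the whole empirical measure, and they require either a central matching or a Lipschitz feedback for the limit problem. Convergence of values at empirical Wasserstein rates is proved in \cite{LT} for finite horizons, up to logarithms in low dimensions, and in \cite{Mun} for diffusions. These results concern the population size and do not restrict the feedback to a sample. Sampled feedback for finite state spaces is studied in \cite{AKQ}, with a gap of order $\tilde O(n^{-1/2})$.

For a single agent, error bounds for averaged finite models are given in \cite{KSY,BKY}. The quadratic dependence of state aggregation on the horizon, and its improvement under invariant weights, are analyzed by Van Roy \cite{VR}. In place of averaging we use the Lipschitz envelope of McShane \cite{McS}. Such envelopes have been used in dynamic programming before, in max-plus methods \cite{AGL}, in nonparametric linear programming \cite{PP}, and in off-policy evaluation \cite{Tang}.

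Our sampling rule borrows a device from online matching. Harada \cite{Har}, building on \cite{GGPW}, transports the empirical measure of the requests seen so far, including the current one, to a fixed target. He shows that the resulting target labels are independent and uniform. We turn this sequential rule into one kernel that a whole population can use simultaneously. Its analysis combines a forward and a backward martingale, as in \cite{ACSZ}, with the Fourier bound of Bobkov and Ledoux \cite{BL}.

\medskip\noindent\textbf{Contributions.} All results concern compact $\X$, finite $\U$ and Lipschitz data (Assumption \ref{A}), with any $\beta\in(0,1)$. They are stated in terms of the function $R$ in \eqref{R}.
\begin{itemize}
\item In Section \ref{sec:finite}, we construct a finite model on the same histograms as in \cite{BBK}, with regret at most $R(L_\X)$. If $2\beta K_f<1$, a stationary version improves \eqref{old} by the factor $2/(1-\beta)$ (Theorem \ref{thm:quant}). The averaged model can really lose order $L_\X/(1-\beta)^2$ (Example \ref{ex}).
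\item In the same section we show that, when the dimension is unrestricted, no policy with quantized feedback has a better guarantee. The bound is exact for the supremum norm and within a factor $\sqrt2$ for the Euclidean norm (Theorem \ref{thm:exact}).
\item In Section \ref{sec:sample}, we use the model for $n$ agents to control any population of size $n\le N\le\infty$, symmetrically and from $2n$ samples per stage. The sampling error is the empirical Wasserstein rate, and no regularity of optimal policies is needed (Theorem \ref{thm:sample}).
\item In Section \ref{sec:lower}, we prove worst-case lower bounds for infinite populations in each fixed dimension. They match in order for the numbers of bins and samples and, when $l\ge3$, for the number of broadcast bits (Theorem \ref{thm:lower}).
\end{itemize}

\section{Measure Valued Formulation and a Comparison Lemma}

The norm on $\mathbb R^l$ is arbitrary in this section and the next. It is Euclidean in Section \ref{sec:large}.

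\begin{assumption}\label{A}
The set $\X$ is compact with diameter at most $D$, and $\U$ is finite. The map $f$ is measurable. There are $K_f,K_c>0$ such that, for all $x,x'\in\X$, $u\in\U$, $\mu,\mu'\in\cP(\X)$ and all noise values,
\begin{align*}
\|f(x,u,\mu,w,w^0)-f(x',u,\mu',w,w^0)\|&\le K_f\big(\|x-x'\|+W_1(\mu,\mu')\big),\\
|c(x,u,\mu)-c(x',u,\mu')|&\le K_c\big(\|x-x'\|+W_1(\mu,\mu')\big).
\end{align*}
\end{assumption}

This is the setting of Theorems 3--5 of \cite{BBK}, where $\U$ is also finite. That paper asks in addition for Lipschitz continuity in $u$. This holds with the same constants once the actions are placed far enough apart on the line, so it can be assumed in all our examples.

Put $a=2K_f$, $\kappa=2K_c$ and $s_t=1+a+\dots+a^t$. For $\varepsilon>0$, define
\begin{equation}\label{R}
R(\varepsilon)=\kappa\sum_{t\ge0}\beta^t\min\{D,\varepsilon s_t\},\qquad
T(\varepsilon)=\inf\{t\ge0:\varepsilon s_t\ge D\}.
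\end{equation}
We have $R(C\varepsilon)\le CR(\varepsilon)$ for $C\ge1$. If $a\beta<1$, then $R(\varepsilon)\le\kappa\varepsilon/((1-\beta)(1-a\beta))$. Splitting the sum at $T(\varepsilon)$ shows that, as $\varepsilon\to0$,
\begin{equation}\label{regimes}
R(\varepsilon)\asymp
\begin{cases}
\varepsilon,&a\beta<1,\\
\varepsilon\log(1/\varepsilon),&a\beta=1,\\
\varepsilon^{\log(1/\beta)/\log a},&a\beta>1.
\end{cases}
\end{equation}

Adding a constant to $c$ changes no regret, so we take $\min c=0$ and write $\Delta=\max c$. Let $u_*$ be the action at a point where $c$ vanishes. Then
\begin{equation}\label{tail}
0\le c(x,u_*,\mu)\le\kappa D\qquad\text{for all }x,\mu.
\end{equation}

For $\mu\in\cP(\X)$ and $\Theta\in\cP(\X\times\U)$, let $F(\mu,\Theta,w^0)$ be the law of $f(x,u,\mu,w,w^0)$ when $(x,u)\sim\Theta$, the noise $w$ is independent, and $w^0$ is fixed. In this notation $\mu$ need not be a marginal of $\Theta$.

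In the \emph{infinite population problem}, $N=\infty$, the state is $\mu_t\in\cP(\X)$ and the action is a measure $\Theta_t$ with first marginal $\mu_t$. The stage cost is $\int c(x,u,\mu_t)\,d\Theta_t$, and $\mu_{t+1}=F(\mu_t,\Theta_t,w_t^0)$. A policy is \emph{symmetric} if all agents apply the same randomized rule to their observations. In that case $\Theta_t$ is the law of the state and action of a typical agent, given the shared random variables. We define $\Reg^\infty$ as before, with the supremum over $\mu_0$. For finite $N$ we write $\mu_t=\mu_{\bx_t}$.

Fix a horizon $T\in\{0,1,\dots,\infty\}$, with $T=\infty$ allowed only if $a\beta<1$. The choice $T=T(\varepsilon)$ is always allowed, since $T(\varepsilon)=\infty$ forces $a<1$. Set $\Lambda_t=\kappa\sum_{0\le k<T-t}(a\beta)^k$. For $t<T$,
\begin{equation}\label{Lam}
\Lambda_t=\kappa+a\beta\Lambda_{t+1},\qquad \Lambda_t\ge\max\{\kappa,\Lambda_{t+1}\}.
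\end{equation}
Let $V_t:\cP(\X)\to\mathbb R$ be uniformly bounded functions such that $V_t$ is $\Lambda_t$-Lipschitz, and $V_T=0$ if $T<\infty$. For $t<T$, define
\begin{align*}
Q_t^N(\bx,\bu)&=\mathbf c(\bx,\bu)+\beta E\big[V_{t+1}(\mu_{\bx_1})\,\big|\,\bx_0=\bx,\ \bu_0=\bu\big],\\
Q_t(\mu,\Theta)&=\int c(x,u,\mu)\,d\Theta+\beta E\big[V_{t+1}(F(\mu,\Theta,w^0))\big].
\end{align*}
The function $Q_t^N$ is unchanged when the agents are permuted. The proofs of all lemmas are in Appendix \ref{app}.

\begin{lemma}\label{lem:lip}
Let Assumption \ref{A} hold and let $t<T$.
\begin{itemize}
\item[(i)] $|Q_t^N(\bx,\bu)-Q_t^N(\by,\bu)|\le\frac{\Lambda_t}N\sum_i\|x^i-y^i\|$.
\item[(ii)] If $(x,x',u)$ is a random triple with $(x,u)\sim\Theta$ and $(x',u)\sim\Theta'$, then
\[
|Q_t(\mu,\Theta)-Q_t(\mu',\Theta')|\le\tfrac12\Lambda_t\big(E\|x-x'\|+W_1(\mu,\mu')\big).
\]
\end{itemize}
\end{lemma}

Along a trajectory, let $\mathbf Q_t$ stand for $Q_t^N(\bx_t,\bu_t)$ if $N<\infty$, and for $Q_t(\mu_t,\Theta_t)$ if $N=\infty$.

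\begin{lemma}\label{lem:ver}
Let Assumption \ref{A} hold, and let $\gamma$ be a policy under which all agents play $u_*$ from time $T$ on. Suppose that, for every initial state and every $t<T$,
\begin{align}
E[V_t(\mu_t)]&\le E[\mathbf Q_t]+\Lambda_t\varepsilon_1&&\text{under every policy},\label{v1}\\
E[\mathbf Q_t]&\le E[V_t(\mu_t)]+\Lambda_t\varepsilon_2&&\text{under }\gamma.\label{v2}
\end{align}
Let $\varepsilon=\varepsilon_1+\varepsilon_2>0$. If $T=T(\varepsilon)$, then $\Reg^N(\gamma)\le R(\varepsilon)$. If $T=\infty$, then $\Reg^N(\gamma)\le\kappa\varepsilon/((1-\beta)(1-a\beta))$.
\end{lemma}

\section{Finite Model Construction}\label{sec:finite}

\subsection{State Space Discretization}

Let $B_1,\dots,B_M$ be a Borel partition of $\X$, with representatives $\hat x_j\in B_j$. Write $\hX=\{\hat x_1,\dots,\hat x_M\}$, and call $\phi(x)=\hat x_j$ the \emph{label} of a point $x\in B_j$. Let $L_\X>0$ be the largest diameter of a bin, and let
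\[
\rho=\sup_{x\in\X}\|x-\phi(x)\|\le L_\X .
\]
The model will be evaluated on compact sets $S_j$, which we call anchors. We use two choices, each with its own error $\varepsilon_0$:
\[
\text{\emph{bin anchors:} } S_j=\overline{B_j},\ \ \varepsilon_0=L_\X;
\qquad
\text{\emph{point anchors:} } S_j=\{\hat x_j\},\ \ \varepsilon_0=2\rho.
\]
For cubic bins represented by their centers, the two errors are equal. In both cases,
\begin{equation}\label{anchor}
\|x-y\|+\operatorname{dist}(x,S_j)\le\varepsilon_0\qquad\text{for }x\in B_j,\ y\in S_j.
\end{equation}

\subsection{A Finite Model Based on Lipschitz Envelopes}

Fix a finite number $n$ of agents. For a histogram $\nu\in\cP_n(\hX)$, let $A_\nu\subset\X^n$ be the union of the products $S_{j_1}\times\dots\times S_{j_n}$ over all label vectors $(\hat x_{j_1},\dots,\hat x_{j_n})$ with empirical measure $\nu$. This set is compact and invariant under permutations. The \emph{$n$-agent model} consists of numbers $v_t(\nu)$, for $t<T$ and $\nu\in\cP_n(\hX)$, that satisfy
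\begin{align}
v_t(\nu)&=\min_{\by\in A_\nu,\ \bu\in\U^n}Q^n_t(\by,\bu),\label{m1}\\
V_t(\mu)&=\max_{\nu\in\cP_n(\hX)}\ \max_{\by\in A_\nu}\big\{v_t(\nu)-\Lambda_tW_1(\mu,\mu_{\by})\big\},\qquad\mu\in\cP(\X).\label{m2}
\end{align}
For any vector $v_t$, the function \eqref{m2} is $\Lambda_t$-Lipschitz. Hence the minimum in \eqref{m1} is attained, by Lemma \ref{lem:lip}.

If $T<\infty$, we solve these equations backward from $V_T=0$. If $T=\infty$, then $\Lambda_t$ is constant and the map $v_{t+1}\mapsto v_t$ is a $\beta$-contraction in the supremum norm. We then take $v_t$ to be its fixed point for all $t$. For each $t$ and $\nu$ we store one minimizer $(\by,\bu)$ of \eqref{m1}, independent of $t$ when $T=\infty$.

With point anchors, this model has the same finite sets of states and actions as the finite MDP of \cite{BBK}. The difference lies in how the next state is valued: we apply the envelope \eqref{m2} to it instead of rounding it. This yields the following inequality, with no error term, at every state of the original problem.

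\begin{lemma}\label{lem:sub}
Under Assumption \ref{A}, $V_t(\mu_{\bx})\le Q_t^n(\bx,\bu)$ for all $t<T$, $\bx\in\X^n$ and $\bu\in\U^n$.
\end{lemma}

\subsection{Near Optimality of the Resulting Policy}

For a team of $N<\infty$ agents, the policy $\hat\gamma$ is obtained as follows.
\begin{itemize}
\item Solve the $N$-agent model.
\item At a time $t<T$, observe the labels, form their histogram $\nu$, and read the stored pair $(\by,\bu)$.
\item Permute the pairs $(y^i,u^i)$ so that $y^i\in S_j$ whenever $x_t^i\in B_j$. Agent $i$ plays $u^i$.
\item From time $T$ on, play $u_*$.
\end{itemize}

\begin{theorem}\label{thm:quant}
Let Assumption \ref{A} hold and let $N<\infty$. With $T=T(\varepsilon_0)$,
\[
\Reg^N(\hat\gamma)\le R(\varepsilon_0).
\]
If $2\beta K_f<1$, the choice $T=\infty$ gives a stationary policy with
\[
\Reg^N(\hat\gamma)\le\frac{2K_c}{(1-\beta)(1-2\beta K_f)}\,\varepsilon_0.
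\]
Here $\varepsilon_0=L_\X$ for bin anchors and $\varepsilon_0=2\rho$ for point anchors.
\end{theorem}

\begin{proof}
Lemma \ref{lem:sub} gives \eqref{v1} with $\varepsilon_1=0$. Let $\bx$ be the state at a time $t<T$, let $\nu$ be its histogram, and let $(\by,\bu)$ be the permuted minimizer. Let $z^i$ be a point nearest to $x^i$ in the anchor of its bin. Then $\mathbf z\in A_\nu$. By Lemma \ref{lem:lip}(i) and \eqref{m2},
\[
Q_t^N(\bx,\bu)\le v_t(\nu)+\frac{\Lambda_t}N\sum_i\|x^i-y^i\|,\qquad
v_t(\nu)\le V_t(\mu_{\bx})+\frac{\Lambda_t}N\sum_i\|x^i-z^i\|.
\]
Together with \eqref{anchor}, these give \eqref{v2} with $\varepsilon_2=\varepsilon_0$. Now apply Lemma \ref{lem:ver}.
\end{proof}

The next example, in the spirit of \cite{VR}, shows that the model had to be changed to gain the factor $1-\beta$.

\begin{example}\label{ex}
Let $\X=[0,2L]$ have bins $[0,L)$ and $[L,2L]$, represented by their midpoints. Let $\U=\{0,1\}$. The agents do not interact, there is no noise, and
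\[
f(x,0)=L+\tfrac14\big(x-\tfrac58L\big),\qquad f(x,1)=\tfrac34L,\qquad
c(x,u)=x+\lambda u,\quad\lambda=\frac{\beta L}{2(1-\beta)}.
\]
Assumption \ref{A} holds with $K_f=1/4$ and $K_c=1$. Consider the finite MDP of \cite{BBK} with the weight measure concentrated on the representatives. There, action $0$ keeps each agent in its bin, and action $1$ sends it to the first bin. Moving from the second bin to the first saves $\beta L/(1-\beta)>\lambda$. So the optimal rule plays $0$ in the first bin and $1$ in the second.

In the true system, $f(3L/4,0)>L$. An agent that starts in the second bin therefore pays $\lambda$ at every even time. Always playing $0$ costs at most $2L/(1-\beta)$, so the regret is at least
\[
\frac{\beta L}{4(1-\beta)^2}-\frac{2L}{1-\beta}.
\]
On the same bins, Theorem \ref{thm:quant} gives regret at most $4L/(1-\beta)$.
\end{example}

\subsection{Optimality of the Bound}

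Call a policy \emph{quantized} if its actions at time $t$ depend only on the current labels, the states and actions before time $t$, and independent randomization. Such a policy may be centralized and may know the past exactly.

\begin{theorem}\label{thm:exact}
Fix $N<\infty$, $\beta\in(0,1)$, $K_f,K_c>0$, $0<L\le D$, $p\in[1,\infty]$ and $\eta>0$. For all large $q$, there are a model in $(\mathbb R^q,\|\cdot\|_p)$ satisfying Assumption \ref{A} and a partition with $L_\X=L$ such that every quantized policy has
\[
\Reg^N(\gamma)\ge2^{-1/p}R(L)-\eta.
\]
In particular, the supremum over norms, dimensions, models and partitions of the least regret of a quantized policy equals $R(L)$.
\end{theorem}

\begin{proof}
Put $L'=2^{-1/p}L$ and $D'=2^{-1/p}D$. With $\be_1,\dots,\be_q$ the standard basis, let
\[
\X=\bigcup_{j=1}^q[0,D']\be_j,\qquad B_1=\bigcup_{j=1}^q[0,L']\be_j.
\]
These sets have diameters $D$ and $L$. Divide the rest of $\X$ into segments of length at most $L$. Let $\U=\{1,\dots,q\}$, and let $w^0$ be uniform on $\U$. Writing $x_u$ for the $u$th coordinate of $x$, define
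\[
h(x,u,\mu)=x_u+\int y_u\,\mu(dy),\qquad
c=K_c(2D'-h),\qquad f=\min\{D',L'+K_fh\}\,\be_{w^0}.
\]
Coordinates are $1$-Lipschitz, so Assumption \ref{A} holds. Also $c\ge0$. Let $\zeta_0$ be uniform on $\U$ and independent of the noise, and put $\zeta_{t+1}=w_t^0$. Start all agents at $L'\be_{\zeta_0}$.

With full information, every agent can play $\zeta_t$ at time $t$. All agents are then at $d_t\be_{\zeta_t}$, where $d_0=L'$ and $d_{t+1}=\min\{D',L'+ad_t\}$. This sequence is nondecreasing and equals $L's_t$ until it reaches $D'$. Hence $d_t=\min\{D',L's_t\}$, and
\[
J_\beta^{N,*}\le\kappa\sum_{t\ge0}\beta^t(D'-d_t)=\frac{\kappa D'}{1-\beta}-2^{-1/p}R(L).
\]

Under a quantized policy, let $\tau$ be the first time $t$ at which some agent plays $\zeta_t$. Before $\tau$, every agent has $h=0$ and the stage cost is $\kappa D'$. On $\{\tau\ge t\}$ all agents are at $L'\be_{\zeta_t}\in B_1$, so their information depends only on $\zeta_0,\dots,\zeta_{t-1}$ and the randomization. Thus $P(\tau=t)\le N/q$. The expected cost is therefore at least
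\[
\kappa D'\sum_{t\ge0}\beta^t\Big(1-\frac{(t+1)N}q\Big)=\frac{\kappa D'}{1-\beta}-\frac{\kappa D'N}{q(1-\beta)^2}.
\]
For large $q$, some value of $\zeta_0$ gives the stated regret. The last assertion follows from the case $p=\infty$ and Theorem \ref{thm:quant}.
\end{proof}

\section{Approximations for Large Populations}\label{sec:large}

The policy $\hat\gamma$ needs the labels of all agents and a central assignment of actions, and its model grows with $N$. We now remove these three requirements. Define
\[
r_n=\begin{cases}
n^{-1/2},&l=1,\\
(\log(1+n)/n)^{1/2},&l=2,\\
n^{-1/l},&l\ge3.
\end{cases}
\]
The sequence $r_n$ decreases and $\sqrt n\,r_n$ is nondecreasing. In particular, $\frac1n\sum_{k\le n}r_k\le2r_n$.

\subsection{Symmetric Control via Population Sampling}\label{sec:sample}

Given $\by\in\hX^n$ and $\sigma\in\cP(\hX)$, fix a coupling $\pi_\sigma$ of $\sigma$ and the uniform law on $\{1,\dots,n\}$ that minimizes $\sum_{x,j}\|x-y^j\|\pi_\sigma(x,j)$. The minimum is $W_1(\sigma,\mu_{\by})$. For $\sigma(x)>0$, let $\pi_\sigma(\cdot\,|\,x)$ be the conditional law of the index. The policy $\gamma^n$ is obtained as follows.
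\begin{itemize}
\item Solve the $n$-agent model with point anchors.
\item At a time $t<T$, draw two independent samples of $n$ agents each, uniformly and with replacement. Broadcast their histograms $\nu,\nu'\in\cP_n(\hX)$.
\item Every agent reads the pair $(\by,\bu)$ stored for $t$ and $\nu$. Note that $\mu_{\by}=\nu$.
\item An agent with label $\hat x$ privately draws $k$ uniformly from $\{1,\dots,n\}$, and selects $k-1$ members of the second sample uniformly without replacement. It adds its own label to theirs and forms the empirical measure $\sigma$ of these $k$ labels. It then draws $j$ from $\pi_\sigma(\cdot\,|\,\hat x)$ and plays $u^j$.
\item From time $T$ on, every agent plays $u_*$.
\end{itemize}
The first sample selects a common plan. The second lets each agent find a place in that plan without knowing $\mu_t$.

We need two lemmas. Call two random probability measures $\sigma,\sigma'$ on the same space \emph{$n$-close} if
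\[
E\Big|\int g\,d\sigma-\int g\,d\sigma'\Big|^2\le\frac4n
\]
for every nonrandom measurable complex function $g$ with $|g|\le1$. For example, the empirical measure of $n$ independent variables is $n$-close to the average of their laws. The property is preserved when a nonrandom Markov kernel is applied to both measures.

\begin{lemma}\label{lem:close}
Under Assumption \ref{A}, there is a constant $C_l$, depending only on $l$, such that the following hold for $t<T$ with $\delta_n=C_l(D+\Delta/K_c)\,r_n$.
\begin{itemize}
\item[(i)] If $\sigma,\sigma'$ are $n$-close on $\X$, then $E[W_1(\sigma,\sigma')^2]\le(C_lDr_n)^2\le\delta_n^2$.
\item[(ii)] If $\Theta,\Theta'$ are $n$-close on $\X\times\U$ and $\mu$ is nonrandom, then $E|Q_t(\mu,\Theta)-Q_t(\mu,\Theta')|\le\Lambda_t\delta_n$.
\item[(iii)] For $\bx\in\X^n$ and $\bu\in\U^n$, $|Q_t^n(\bx,\bu)-Q_t(\mu_{\bx},\mu_{(\bx,\bu)})|\le\Lambda_t\delta_n$.
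\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:transport}
Fix $\by\in\hX^n$ and $\hat\mu\in\cP(\hX)$, and let the labels in the second sample be i.i.d.\ with law $\hat\mu$. Let $P(j\,|\,x)$ be the probability, given $\nu'$, that an agent with label $x$ draws the index $j$. Then
\begin{equation}\label{cost}
E\sum_{x,j}\hat\mu(x)P(j\,|\,x)\,\|x-y^j\|\le W_1(\hat\mu,\mu_{\by})+2\delta_n .
\end{equation}
Moreover, the random measure $\bar P=\sum_x\hat\mu(x)P(\cdot\,|\,x)$ is $n$-close to the uniform law on $\{1,\dots,n\}$.
\end{lemma}

Neither conclusion involves the number of bins. We can now state the main result of this section.

\begin{theorem}\label{thm:sample}
Let Assumption \ref{A} hold, and put
\[
\varepsilon=2\rho+12\delta_n\le2L_\X+12\,C_l\,(D+\Delta/K_c)\,r_n .
\]
With $T=T(\varepsilon)$, the symmetric policy $\gamma^n$ satisfies
\[
\Reg^N(\gamma^n)\le R(\varepsilon)\qquad\text{for every }n\le N\le\infty.
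\]
If $2\beta K_f<1$, the choice $T=\infty$ gives a stationary policy whose regret is at most $2K_c\varepsilon/((1-\beta)(1-2\beta K_f))$ for every such $N$.
\end{theorem}

\begin{proof}
We check \eqref{v1} with $\varepsilon_1=5\delta_n$ and \eqref{v2} with $\varepsilon_2=2\rho+7\delta_n$. Fix $t<T$.

\emph{Step 1: arbitrary policies.} Let $\Theta$ have first marginal $\mu$, and let $(\by,\bu)$ consist of $n$ independent draws from $\Theta$. Then $\mu_{(\by,\bu)}$ is $n$-close to $\Theta$, and $EW_1(\mu,\mu_{\by})\le\delta_n$. We obtain
\begin{align*}
V_t(\mu)&\le EV_t(\mu_{\by})+\Lambda_t\delta_n\\
&\le EQ_t^n(\by,\bu)+\Lambda_t\delta_n&&\text{by Lemma \ref{lem:sub}}\\
&\le EQ_t(\mu_{\by},\mu_{(\by,\bu)})+2\Lambda_t\delta_n&&\text{by Lemma \ref{lem:close}(iii)}\\
&\le EQ_t(\mu,\mu_{(\by,\bu)})+3\Lambda_t\delta_n&&\text{by Lemma \ref{lem:lip}(ii)}\\
&\le Q_t(\mu,\Theta)+4\Lambda_t\delta_n&&\text{by Lemma \ref{lem:close}(ii).}
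\end{align*}
This proves \eqref{v1} for $N=\infty$. For finite $N$, take $\Theta=\mu_{(\bx_t,\bu_t)}$ and apply Lemma \ref{lem:close}(iii) with $N$ agents. This adds $\Lambda_t\delta_N\le\Lambda_t\delta_n$.

\emph{Step 2: the policy $\gamma^n$.} Condition on the current state and write $\mu=\mu_t$. The sampled labels are i.i.d.\ with law $\hat\mu=\mu\circ\phi^{-1}$, and $W_1(\mu,\hat\mu)\le\rho$. Condition also on the first sample. This fixes $\nu$, the stored pair $(\by,\bu)$, and the number $d=W_1(\hat\mu,\nu)$. We have $W_1(\mu,\nu)\le\rho+d$.

Given the second sample, draw $x\sim\mu$ and then $j\sim P(\cdot\,|\,\phi(x))$. Let $\Theta$ be the conditional law of $(x,u^j)$, and let $\Theta'$ be that of $(y^j,u^j)$. By \eqref{cost}, $E\|x-y^j\|\le\rho+d+2\delta_n$. Lemma \ref{lem:lip}(ii) therefore gives
\[
EQ_t(\mu,\Theta)\le EQ_t(\nu,\Theta')+\Lambda_t(\rho+d+\delta_n).
\]
The measures $\Theta'$ and $\mu_{(\by,\bu)}$ are the images of $\bar P$ and of the uniform law under $j\mapsto(y^j,u^j)$. They are $n$-close by Lemma \ref{lem:transport}. Parts (ii) and (iii) of Lemma \ref{lem:close}, followed by \eqref{m1} and \eqref{m2}, give
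\[
EQ_t(\nu,\Theta')\le Q_t^n(\by,\bu)+2\Lambda_t\delta_n
=v_t(\nu)+2\Lambda_t\delta_n
\le V_t(\mu)+\Lambda_t(\rho+d+2\delta_n).
\]
Now average over the first sample. Since $Ed\le\delta_n$,
\begin{equation}\label{step2}
EQ_t(\mu,\Theta)\le V_t(\mu)+\Lambda_t(2\rho+5\delta_n).
\end{equation}

For $N=\infty$ we have $\Theta_t=\Theta$, and \eqref{v2} follows. For finite $N$, condition on $\bx_t$ and both samples. The pairs $(x_t^i,u_t^i)$ are then independent, and the average of their laws is $\Theta$. So $\mu_{(\bx_t,\bu_t)}$ is $N$-close to $\Theta$. By Lemma \ref{lem:close}(ii) and (iii), the conditional expectation of $Q_t^N(\bx_t,\bu_t)$ is at most $Q_t(\mu,\Theta)+2\Lambda_t\delta_N$. With \eqref{step2}, this proves \eqref{v2}. Lemma \ref{lem:ver} completes the proof.
\end{proof}

\subsection{Lower Bounds in a Fixed Dimension}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $l\ge1$, $\beta\in(0,1)$ and $K_f,K_c>0$. There are a compact set $\X\subset\mathbb R^l$, of diameter $D$, and a constant $c_0>0$ with the following property. For all integers $n,b,M\ge1$, there is a model on $\X$ satisfying Assumption \ref{A}, with $\Delta\le K_c$, in which every symmetric policy $\gamma$ obeys these bounds.
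\begin{itemize}
\item[(i)] If at time $0$ an agent observes only its own state and $n$ independent draws from $\mu_0$, shared or private, then $\Reg^\infty(\gamma)\ge c_0R(r_n)$.
\item[(ii)] If it observes only its own state and a $b$-bit message computed from $\mu_0$, possibly at random, then $\Reg^\infty(\gamma)\ge c_0R(b^{-1/l})$.
\item[(iii)] If it observes only its own bin and the masses of the bins under $\mu_0$, for any given partition into $M$ bins, then $\Reg^\infty(\gamma)\ge c_0R(M^{-1/l})$.
\end{itemize}
\end{theorem}

\begin{proof}
In our model, the agents estimate $\mu_0$ at time $0$ and the dynamics then propagate the error.

\emph{Step 1: the model.} Let $H=\min\{1,K_f\}$ and $\X=G\cup I$, where
\[
G=[0,1]^l,\qquad I=\{(2+y)\be_1:0\le y\le H\}.
\]
Put $y(x)=\max\{x_1-2,0\}$. Let $\{\nu_u:u\in\U\}$ be a finite $\eta$-net of $\cP(G)$, with $\eta$ to be chosen. There is no noise. Define $c=K_c\,y(x)$ and $f=(2+\min\{H,K_fg\})\be_1$, where
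\[
g(x,u,\mu)=\begin{cases}W_1(\mu,\nu_u),&x\in G,\\ y(x)+\int y\,d\mu,&x\in I.\end{cases}
\]
The Lipschitz bound for $f$ is clear when $x$ and $x'$ lie in the same part of $\X$. Otherwise $\|x-x'\|\ge1$, while the range of $f$ has diameter at most $H\le K_f$. So Assumption \ref{A} holds, and $\Delta\le K_c$.

Let $\mu_0\in\cP(G)$. With full information, all agents can choose the net point nearest to $\mu_0$. The optimal cost is thus at most
\begin{equation}\label{opt}
K_c\sum_{t\ge1}\beta^t\min\{H,a^{t-1}K_f\eta\},
\end{equation}
which tends to $0$ with $\eta$.

\emph{Step 2: propagation of the error.} Let $0<\varepsilon\le H/K_f$. Put $z_t=\min\{H,a^{t-1}K_f\varepsilon\}$ for $t\ge1$, so that $z_{t+1}=\min\{H,az_t\}$. Let $\psi_t(x)=\min\{1,y(x)/z_t\}$ and $\theta_t=\int\psi_t\,d\mu_t$. Then
\[
\theta_1\ge\Theta_0\{(x,u):W_1(\mu_0,\nu_u)\ge\varepsilon\}.
\]
At a time $t\ge1$, an agent at $x\in I$ moves to a point $x'$ with
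\[
y(x')\ge\min\Big\{H,\ az_t\frac{\psi_t(x)+\theta_t}2\Big\}\ge z_{t+1}\frac{\psi_t(x)+\theta_t}2 .
\]
Hence $\theta_{t+1}\ge\theta_t$, and the total cost is at least $K_c\theta_1\sum_{t\ge1}\beta^tz_t$.

Let $\delta\le1$ stand for $r_n$, $b^{-1/l}$ or $M^{-1/l}$ in the three cases. In Step 3 we find a random $\mu_0$ for which the first action $u$ of a typical agent satisfies
\begin{equation}\label{est}
P\big(W_1(\mu_0,\nu_u)\ge c_1\delta\big)\ge c_1,
\end{equation}
with $c_1>0$ depending only on $l$. Decrease $c_1$ so that $c_1\le H/K_f$, and take $\varepsilon=c_1\delta$. The expected cost is then at least
\[
c_1K_c\sum_{t\ge1}\beta^tz_t\ \ge\ c_2\,\kappa\sum_{t\ge0}\beta^t\min\{D,a^t\delta\}\ \ge\ c_2(1-\beta)R(\delta),
\]
where $c_2>0$ depends only on $l,\beta,K_f$. The last step uses $\min\{D,\delta s_t\}\le\sum_{k\le t}\min\{D,a^k\delta\}$. Choose $\eta$ so that \eqref{opt} is at most half of this bound in all three cases. The theorem follows with $c_0=c_2(1-\beta)/2$.

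\emph{Step 3: proof of \eqref{est}.} Constants in this step depend only on $l$.

(i) Put $m=n+1$, and let $\mu_0$ be the empirical measure of $2m$ independent uniform points of $G$. The agent sees at most $m$ of these points. Replace the first $m$ unseen points by fresh uniform points to obtain $\mu_0'$. Then $(\mu_0,u)$ and $(\mu_0',u)$ have the same law. By Kantorovich duality, $W_1(\mu_0,\mu_0')=Z/2$, where $Z$ is the distance between the empirical measures of two independent uniform samples of size $m$.

It is known that $EZ\ge c_3r_m$. For $l=2$ this is the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}; see \cite[Section 7]{BL} for all $l$. Lemma \ref{lem:close}(i), applied on $G$, gives $EZ^2\le l\,C_l^2r_m^2$. By the Paley--Zygmund inequality, $P(Z\ge c_3r_m/2)\ge c_4>0$. On this event, at least one of $\mu_0,\mu_0'$ is at distance at least $c_3r_m/8$ from $\nu_u$. By symmetry, $\mu_0$ is that far from $\nu_u$ with probability at least $c_4/2$. Finally, $r_m\ge r_n/\sqrt2$.

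(ii) Put $m=64b$. Choose $2m$ points $x_{i,0},x_{i,1}\in G$, $i\le m$, at mutual distances at least $c_5m^{-1/l}$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ covers at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A greedy choice thus gives at least $e^{m/8}$ words at mutual distances at least $m/4$. Let $\omega$ be uniform among them, and let $\mu_0=\frac1m\sum_i\delta_{x_{i,\omega_i}}$. The possible values of $\mu_0$ are at mutual distances at least $c_5m^{-1/l}/4$.

Fix the shared and private randomization of the agent, which is independent of $\omega$. Its action then takes at most $2^b\cdot2m$ values. Each $\nu_u$ is at distance less than $c_5m^{-1/l}/8$ from at most one value of $\mu_0$. So the probability that the error is this small is at most $2^{b+1}m\,e^{-m/8}\le1/2$.

(iii) Let $\mu_0=\delta_\xi$ with $\xi$ uniform on $G$. Given the randomization, the action takes at most $M$ values. Each set $\{x\in G:W_1(\delta_x,\nu_u)<\frac14M^{-1/l}\}$ has diameter at most $\frac12M^{-1/l}$, and hence volume at most $1/(2M)$. So the error is at least $\frac14M^{-1/l}$ with probability at least $1/2$.
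\end{proof}

\subsection{Comparison of the Methods}

Fix $l,\beta,K_f,K_c,D$ and $\Delta$, and take the bins from a grid of side $r_n$. Theorem \ref{thm:sample} then gives regret $O(R(r_n))$ with $M=O(r_n^{-l})$ bins, uniformly in $N\ge n$ and in the action set. When $2\beta K_f<1$ and $N=\infty$, the rates compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&$l=1$&$l=2$&$l\ge3$\\
\hline
Sampling bound of \cite[Theorem 5]{BBK}&$n^{-1/3}$&$n^{-1/4}$&$n^{-1/(l+2)}$\\
Theorem \ref{thm:sample}, matched by Theorem \ref{thm:lower}(i)&$n^{-1/2}$&$\sqrt{\log n/n}$&$n^{-1/l}$\\
\hline
\end{tabular}
\end{center}
\begin{itemize}
\item By Theorem \ref{thm:lower} and \eqref{regimes}, the numbers of samples and bins have optimal order for every $l$ and $\beta$.
\item The model has $\binom{M+n-1}{n}\le2^{M+n}$ states, so the two histograms take at most $2(M+n)$ bits. For $l\ge3$ this is $O(n)$, which is optimal by Theorem \ref{thm:lower}(ii). For the same reason, the logarithm of the number of states has optimal order among all schemes that read the mean field through a finite aggregation. We do not claim this for $l\le2$.
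\item The action sets in both lower bounds grow with the required accuracy. The constant $c_0$ depends on $\beta$ and $K_f$, so the dependence on the horizon is shown to be sharp only in Theorem \ref{thm:exact}, where the dimension is unrestricted.
\item Evaluating \eqref{m2} takes more computation than rounding. Our optimality statements concern regret, information and the number of states, and not running time.
\end{itemize}

\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:lip}}
For (i), put $d=\frac1N\sum_i\|x^i-y^i\|$, so that $W_1(\mu_{\bx},\mu_{\by})\le d$. The stage costs differ by at most $\kappa d$. Under the same noise, the next empirical measures are at distance at most $ad$. The difference is therefore at most $(\kappa+a\beta\Lambda_{t+1})d=\Lambda_td$.

For (ii), put $d=E\|x-x'\|+W_1(\mu,\mu')$. The stage costs differ by at most $K_cd$. Using the same $w$ for $x$ and $x'$ shows that $W_1(F(\mu,\Theta,w^0),F(\mu',\Theta',w^0))\le K_fd$ for each $w^0$. Finally, $K_c+\beta K_f\Lambda_{t+1}=\Lambda_t/2$ by \eqref{Lam}.\qed

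\subsection{Proof of Lemma \ref{lem:ver}}
Under any policy, the expected stage cost at a time $t<T$ is $E[\mathbf Q_t]-\beta E[V_{t+1}(\mu_{t+1})]$. Multiply by $\beta^t$ and sum. Since $V_T=0$ when $T<\infty$, and the $V_t$ are uniformly bounded, the expected discounted cost before time $T$ equals
\[
V_0(\mu_0)+\sum_{t<T}\beta^tE[\mathbf Q_t-V_t(\mu_t)].
\]
By \eqref{v1} and \eqref{v2}, this quantity for $\gamma$ exceeds that for any other policy by at most
\[
\varepsilon\sum_{t<T}\beta^t\Lambda_t=\kappa\varepsilon\sum_{t+k<T}\beta^{t+k}a^k=\kappa\varepsilon\sum_{t<T}\beta^ts_t .
\]
From time $T$ on, $\gamma$ pays at most $\kappa D$ per stage by \eqref{tail}, and every policy pays at least $0$. Hence
\[
\Reg^N(\gamma)\le\kappa\sum_{t<T}\beta^t\varepsilon s_t+\kappa\sum_{t\ge T}\beta^tD.
\]
As $s_t$ increases, the right side equals $R(\varepsilon)$ for $T=T(\varepsilon)$. For $T=\infty$ it equals $\kappa\varepsilon/((1-\beta)(1-a\beta))$.\qed

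\subsection{Proof of Lemma \ref{lem:sub}}
Take any $\nu$ and any $\by\in A_\nu$. Two empirical measures with $n$ atoms have an optimal coupling given by a permutation. So some permutation $\by'\in A_\nu$ of $\by$ satisfies $\frac1n\sum_i\|x^i-y'^i\|=W_1(\mu_{\bx},\mu_{\by})$. By \eqref{m1} and Lemma \ref{lem:lip}(i),
\[
v_t(\nu)\le Q_t^n(\by',\bu)\le Q_t^n(\bx,\bu)+\Lambda_tW_1(\mu_{\bx},\mu_{\by}).
\]
Subtract the last term and maximize over $\nu$ and $\by$.\qed

\subsection{Proof of Lemma \ref{lem:close}}
(i) We use \cite[Proposition 2]{BL}: for probability measures $\sigma,\sigma'$ on $[0,\pi]^l$ and $h>0$,
\[
W_1(\sigma,\sigma')\le\Bigg(\sum_{m\in\mathbb Z^l\setminus\{0\}}\frac{e^{-2h|m|^2}}{|m|^2}\Big|\int e^{i\langle m,x\rangle}d(\sigma-\sigma')\Big|^2\Bigg)^{1/2}+2\sqrt{2lh}.
\]
For $n$-close measures, it follows that
\[
E[W_1(\sigma,\sigma')^2]\le\frac8n\sum_{m\ne0}\frac{e^{-2h|m|^2}}{|m|^2}+16\,lh.
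\]
For $h\le1$, comparison with an integral shows that the sum is $O(1)$ if $l=1$, $O(\log(1+1/h))$ if $l=2$, and $O(h^{1-l/2})$ if $l\ge3$. With $h=n^{-2/\max\{l,2\}}$, the right side is $O(r_n^2)$. The set $\X$ lies in a cube of side $D$, so rescaling proves (i). We take $C_l\ge1$.

(ii) Since $|c-\Delta/2|\le\Delta/2$, the expected absolute difference of the stage costs is at most $\Delta/\sqrt n\le2\Delta r_n$. For each fixed $w^0$, the measures $F(\mu,\Theta,w^0)$ and $F(\mu,\Theta',w^0)$ are the images of $\Theta$ and $\Theta'$ under one nonrandom kernel, so they are $n$-close. By (i), Fubini's theorem and \eqref{Lam},
\[
E|Q_t(\mu,\Theta)-Q_t(\mu,\Theta')|\le2\Delta r_n+\beta\Lambda_{t+1}C_lDr_n\le\Lambda_t\delta_n.
\]

(iii) The stage costs coincide. Given $w^0$, the next states of the $n$ agents are independent, and the average of their laws is $F(\mu_{\bx},\mu_{(\bx,\bu)},w^0)$. By (i), the difference is at most $\beta\Lambda_{t+1}\delta_n\le\Lambda_t\delta_n$.\qed

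\subsection{Proof of Lemma \ref{lem:transport}}
Let $\xi_1,\dots,\xi_n$ be the labels in the second sample, and let $\sigma_k$ be the empirical measure of the first $k$ of them. Define
\[
P_k(\cdot\,|\,x)=\pi_\sigma(\cdot\,|\,x)\quad\text{with}\quad\sigma=\tfrac1k\big(\delta_{\xi_1}+\dots+\delta_{\xi_{k-1}}+\delta_x\big),
\]
and put $\bar P_k=\sum_x\hat\mu(x)P_k(\cdot\,|\,x)$. Given $\nu'$, the labels $\xi_1,\dots,\xi_{k-1}$ are distributed as a uniform subsample. Therefore
\begin{equation}\label{sym}
P=E\Big[\frac1n\sum_{k=1}^nP_k\,\Big|\,\nu'\Big],\qquad
\bar P=E\Big[\frac1n\sum_{k=1}^n\bar P_k\,\Big|\,\nu'\Big].
\end{equation}
Draw auxiliary indices $J_k\sim\pi_{\sigma_k}(\cdot\,|\,\xi_k)$, independently given the sample. We compute the law of $(\xi_k,J_k)$ in two ways.

\emph{Forward.} The label $\xi_k$ is independent of $(\xi_i,J_i)_{i<k}$. Given these variables, $(\xi_k,J_k)$ thus has law $\hat\mu(x)P_k(j\,|\,x)$.

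\emph{Backward.} This is the observation of \cite[Lemma 5.1]{Har}. Condition on $\sigma_k$ and $(\xi_i,J_i)_{i>k}$. Permuting $\xi_1,\dots,\xi_k$ changes no $\sigma_i$ with $i\ge k$, so these $k$ labels remain exchangeable. Hence $\xi_k$ has conditional law $\sigma_k$, and $(\xi_k,J_k)$ has conditional law $\pi_{\sigma_k}$. The second marginal of this law is uniform. It follows that $J_1,\dots,J_n$ are independent and uniform.

Combining the two descriptions with Lemma \ref{lem:close}(i), we get
\[
E\sum_{x,j}\hat\mu(x)P_k(j\,|\,x)\|x-y^j\|=E\|\xi_k-y^{J_k}\|=EW_1(\sigma_k,\mu_{\by})\le W_1(\hat\mu,\mu_{\by})+\delta_k .
\]
Averaging over $k$ and using \eqref{sym} proves \eqref{cost}, because $\frac1n\sum_k\delta_k\le2\delta_n$.

Now let $g$ be a function on $\{1,\dots,n\}$ with $|g|\le1$, and let $\bar g$ be its average. Write
\[
\frac1n\sum_k\int g\,d\bar P_k-\bar g=\frac1n\sum_k\Big(\int g\,d\bar P_k-g(J_k)\Big)+\frac1n\sum_k\big(g(J_k)-\bar g\big).
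\]
By the forward description, the terms of the first sum are martingale differences. By the backward description, the terms of the second are independent and centered. Every term has second moment at most $1$, so the left side has $L^2$ norm at most $2/\sqrt n$. By \eqref{sym} and the conditional Jensen inequality, the same bound holds for $\int g\,d\bar P-\bar g$.\qed

\end{document}
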